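# Fill-in Does Not Reduce the Worst-Case Shift of the Controlled Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Controlled Cholesky Factorization keeps the largest entries of each column, with $\eta$ extra entries allowed, and corrects diagonal faults by a shift $\alpha$. For a matrix with unit diagonal and absolute off-diagonal row sums at most $\sigma>1$, every shift $\alpha>\sigma-1$ is known to succeed. We prove that this bound cannot be lowered, even with almost complete fill-in. Given $0\le\bar\alpha<\sigma-1$ and $0<\delta<1$, for every large $m$ there is such a matrix of order $m$ on which the factorization fails for all $0\le\alpha\le\bar\alpha$ and all $0\le\eta\le(1-\delta)m$. Its spectrum lies in $[1-\delta,1+\sigma]$, and its number of nonzero entries per row is bounded in terms of $\sigma$, $\bar\alpha$ and $\delta$. We also give explicit sparse linear programs whose scaled normal matrices are close to the identity and cause a fault for any prescribed, sufficiently large $\eta$. The results assume exact arithmetic and a prescribed elimination order.

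**Keywords:** Interior Point Method, Controlled Cholesky Factorization, diagonal shift, lower bound.

## 1 INTRODUCTION

Hybrid preconditioners for the Interior Point Method (IPM) use the Controlled Cholesky Factorization (CCF) of Campos [3] in their first phase, see [2]. The CCF has two parameters. The fill-in parameter $\eta$ determines how many entries of largest modulus are kept in each column. The shift $\alpha$ is added to the diagonal after a fault, and the factorization is then restarted. Heredia, Castro and Oliveira [6] report a relation between these parameters and modify both, aiming at small shifts and few restarts. This paper determines how small a shift can be guaranteed by any rule that adjusts $\alpha$ and $\eta$.

Incomplete Cholesky factorizations exist for M-matrices [12] and for H-matrices with positive diagonal [11, 15]. Kershaw [9] gave a small positive definite matrix on which the factorization without fill-in fails. Manteuffel [11] introduced the shift and showed that it suffices to make the matrix diagonally dominant. Factorizations that keep the largest entries were studied by Jones and Plassmann [8] and by Lin and Moré [10]. The latter is the closest earlier analysis, and it bounds the shift from above through the theory of H-matrices.

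The diagonal dominance bound ignores positive definiteness and fill-in, and much smaller shifts may work in practice, see [13]. Moreover, the inverse of a sparse, well-conditioned matrix has exponentially decaying entries [4]. One could therefore expect a large constant $\eta$ to remove the need for a shift on such matrices, or at least to reduce it.

We show that in the worst case it does neither. Let $\sigma$ bound the absolute off-diagonal row sums of the scaled matrix, whose order is $m$. The CCF always succeeds if $\alpha>\sigma-1$, and also if $\eta\ge m-1$. Given $0\le\bar\alpha<\sigma-1$ and $0<\delta<1$, Theorem 4.1 provides, for each large $m$, a single matrix on which it fails in the whole rectangle
$$0\le\alpha\le\bar\alpha,\qquad 0\le\eta\le(1-\delta)m .$$
The condition number of this matrix and its number of nonzero entries per row are bounded independently of $m$. To our knowledge, earlier examples did not show that unbounded fill-in can be necessary under these two conditions, even for $\alpha=0$.

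Theorem 4.1 uses random graphs and has large constants. Theorem 5.1 gives explicit matrices of order $O(\eta\log\eta)$, for large $\eta$, that arise from sparse linear programs. One choice of its parameters has four off-diagonal entries per row and condition number at most $49$.

Both constructions exploit the classical fact that deleting entries can increase the spectral norm of a matrix. The first also uses Friedman's theorem [5] and two standard tools, the Green function of the regular tree and the expander mixing argument, see [7].

## 2 NORMAL EQUATIONS IN THE INTERIOR POINT METHOD

Consider the problem
$$\min\ c_0^Tx\quad\text{s.t.}\quad Ax=b_0,\quad 0\le x\le e,\tag{2.1}$$
where $A$ has full row rank $m$ and $e$ is the vector of ones. Its central path consists of the feasible minimizers of
$$c_0^Tx-\mu\sum_j\log x_j-\mu\sum_j\log(1-x_j),\qquad\mu>0 .$$
The search direction is obtained from a system with matrix $A\Theta A^T$, where $\Theta$ is diagonal. On the central path, $\Theta_{jj}^{-1}=\mu/x_j^2+\mu/(1-x_j)^2$.

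As in [6], this matrix is scaled symmetrically to have unit diagonal. We call any symmetric positive definite matrix $\mathscr A=(a_{ij})$ with unit diagonal a *scaled matrix*, and write
$$\sigma(\mathscr A)=\max_i\sum_{j\ne i}|a_{ij}| .$$

## 3 THE CONTROLLED CHOLESKY FACTORIZATION

### 3.1 Definition and known guarantees

Let $m_j$ be the number of nonzero entries below the diagonal in column $j$ of $\mathscr A$. Given an integer $\eta\ge0$ and a shift $\alpha\ge0$, the algorithm $\mathrm{CCF}(\eta,\alpha)$ computes, for $j=1,\dots,m$,
$$d_j=1+\alpha-\sum_{l<j}\frac{u_{jl}^2}{d_l},\qquad w_{ij}=a_{ij}-\sum_{l<j}\frac{u_{il}u_{jl}}{d_l}\quad(i>j).\tag{3.1}$$
It sets $u_{ij}=w_{ij}$ in the $\min\{m_j+\eta,\,m-j\}$ positions of largest modulus, and $u_{ij}=0$ elsewhere. With $U=(u_{ij})$, $D=\operatorname{diag}(d_j)$ and $L=I+UD^{-1}$, the preconditioner is $LDL^T$.

A *fault* occurs if some $d_j\le0$. This is also a fault for the positive tolerance used in [6]. We say that the algorithm *fails* if a fault occurs however ties are broken. If it fails on one block of a block diagonal matrix, it fails on the whole matrix.

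**Proposition 3.1** (see [10, 11]). *On a scaled matrix, no fault occurs if $\alpha>\sigma(\mathscr A)-1$ or if $\eta\ge m-1$.*

**Proof.** Each step deletes some symmetric pairs of off-diagonal entries and then takes a Schur complement. Both operations preserve strict diagonal dominance with positive diagonal. If $\eta\ge m-1$, the factorization is complete. □

### 3.2 A criterion for faults

Let $X$ and $T$ be sets of indexes such that $X$ precedes $T$, the set $T$ lies among the last $\eta+1$ indexes, and $\mathscr A_{TT}=I$. We call $(X,T)$ an *obstruction* for $(\eta,\alpha)$ if, however ties are broken, the pivots $d_j$ with $j\le\max X$ are positive and $\|U_{TX}\|_2>1+\alpha$.

**Proposition 3.2.**

*(i) If there is an obstruction for $(\eta,\alpha)$, then $\mathrm{CCF}(\eta,\alpha)$ fails.*

*(ii) Suppose that $(X,T)$ is an obstruction for $(\eta_0,\alpha)$ for all $\alpha$ in a compact set $\mathcal I$, and let $0\le\eta<\eta_0$. Then there are scaled matrices arbitrarily close to $\mathscr A$ on which $\mathrm{CCF}(\eta,\alpha)$ fails for all $\alpha\in\mathcal I$.*

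**Proof.** (i) Consider a run without faults. Nothing is dropped in the columns of $T$, so (3.1) gives $(LDL^T)_{TT}=\mathscr A_{TT}+\alpha I$. Hence $U_{TX}D_{XX}^{-1}U_{TX}^T\preceq\mathscr A_{TT}+\alpha I$. Since $d_j\le1+\alpha$,
$$\|U_{TX}\|_2^2\le(1+\alpha)\,\|\mathscr A_{TT}+\alpha I\|_2 .\tag{3.2}$$
An obstruction contradicts this inequality.

(ii) In each column, replace $\eta_0-\eta$ zeros below the diagonal by a small $\zeta>0$, or all of them if there are fewer. Complete the matrix symmetrically. With parameter $\eta$, each new column keeps as many positions as the old one keeps with parameter $\eta_0$.

Suppose that, along a sequence $\zeta\to0$, there are runs without faults with shifts $\alpha_\zeta\in\mathcal I$. They satisfy (3.2), with the perturbed matrix in place of $\mathscr A$. Passing to a subsequence, we may assume that $\alpha_\zeta\to\alpha\in\mathcal I$ and that the kept positions do not depend on $\zeta$.

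By induction on $j\le\max X$, the columns converge to those of a run of $\mathrm{CCF}(\eta_0,\alpha)$ on $\mathscr A$. Indeed, positions of largest modulus remain so in the limit, and the limiting pivots are positive by hypothesis. The limit of (3.2) gives $\|U_{TX}\|_2\le1+\alpha$, a contradiction. □

To apply this criterion we must control sums of kept entries. Denote by $\|v\|_{(p)}$ the sum of the $p$ largest moduli of the entries of $v$. This norm is at most $\min\{\|v\|_1,\sqrt p\,\|v\|_2\}$.

**Proposition 3.3.** *Suppose that any two entries of $v$ are equal or differ in modulus by a factor of at least $2$. Let $P_0$ and $P$ be sets of $p$ positions of largest modulus of $v$ and $w$, respectively. Then*
$$\Big|\sum_{i\in P}w_i-\sum_{i\in P_0}v_i\Big|\le7\,\|w-v\|_{(p)} .$$

**Proof.** Put $E=\|w-v\|_{(p)}$. From $\sum_P|w_i|\ge\sum_{P_0}|w_i|$ we get $\sum_{P_0}|v_i|-\sum_P|v_i|\le2E$. Pair each $i\in P_0\setminus P$ with a different $i'\in P\setminus P_0$. Either $v_{i'}=v_i$ or $|v_{i'}|\le|v_i|/2$, and in both cases $|v_i-v_{i'}|\le3(|v_i|-|v_{i'}|)$. Thus $|\sum_Pv_i-\sum_{P_0}v_i|\le6E$. Replacing $v$ by $w$ on $P$ adds at most $E$. □

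## 4 LOWER BOUND FOR THE FAULT CORRECTION PARAMETER

Fix $\sigma>1$, $0\le\bar\alpha<\sigma-1$ and $0<\delta<1/8$. Choose $\rho\in(1+\bar\alpha,\sigma)$. Then choose an integer $k$ so large that, with $b=k-1$ and $\varepsilon=\rho/k$,
$$\frac{2\rho}{\sqrt k}<\delta\qquad\text{and}\qquad\tau:=\frac{\varepsilon b}{1+\bar\alpha}>1 .$$
For $\alpha\in[0,\bar\alpha]$, let $t=t(\alpha)\in(0,b^{-1/2})$ solve $t/(1+bt^2)=\varepsilon/(1+\alpha)$. Then $\varepsilon/(1+\alpha)\le t\le2\varepsilon$, so
$$tb\ge\tau>1,\qquad t\sqrt b\le\tfrac12 .\tag{4.1}$$
Constants in this section may depend on these fixed data, but not on $\alpha$, $\eta$ or the order of the matrices. We write $v^{[F]}$ for $F$ stacked copies of a vector or matrix $v$, and $e_x$ for a unit coordinate vector.

### 4.1 An inverse whose largest entries have a large sum

On the $k$-regular tree, the function $(-t)^{\operatorname{dist}(x,\cdot)}$ is square summable by (4.1), whereas its sums over balls grow exponentially in modulus. We transfer this behavior to finite graphs.

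**Proposition 4.1.** *There are constants $c_1,C_1>0$ and $0<\gamma_1<\gamma_2<1$ with the following property. For every large even $R$, there is a union of $k$ perfect matchings on a set $V$ of $K=2b^R$ vertices whose adjacency matrix $W$ has norm at most $2\sqrt k$ on $e^\perp$. Moreover, there is a set $V_0$ of $K/2$ vertices such that, for all $x\in V_0$ and $\alpha\in[0,\bar\alpha]$, the matrix $G=((1+\alpha)I+\varepsilon W)^{-1}$ satisfies:*

*(i) $\|Ge_x\|_1\le C_1Kt^R$, and at least $c_1K$ entries of $Ge_x$ have modulus at least $c_1t^R$.*

*(ii) If $F\ge1$, $\|w-(Ge_x)^{[F]}\|_1\le c_1FKt^R$ and $\gamma_1FK\le p\le\gamma_2FK$, then any $p$ entries of $w$ of largest modulus have sum at least $c_1FKt^R$.*

**Proof.** a) *Choice of the graph.* Take $k$ independent uniform perfect matchings, and count edges with multiplicity. Friedman's theorem for this model [5] states that, for fixed $k\ge3$ and $\epsilon'>0$, the norm of $W$ on $e^\perp$ is at most $2\sqrt{k-1}+\epsilon'$ with probability tending to $1$. We use the bound $2\sqrt k$. It implies that the graph is connected and that $\|G\|_2\le2$.

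Reveal the graph by breadth-first search from $x$. Let $n_s$ be the number of vertices at distance $s$. Then $n_s\le N_s$, where $N_0=1$ and $N_s=kb^{s-1}$ for $s\ge1$. Let $f_s$ count the edges outside the search tree whose nearer endpoint is at distance $s$.

While level $s$ is processed, at most $kN_s$ edges are revealed and at most $3b^{s+1}$ vertices have been discovered. Each new partner is uniform in a set that contains all undiscovered vertices. It is therefore already discovered with probability at most $3b^{s+1}/K$. Hence $\mathbb Ef_s\le Cb^{2s}/K$, and
$$\chi(x)=\sum_{s\le R}(b/\tau)^{2(R-s)}f_s$$
has expectation at most $CK$.

By Markov's inequality, some graph satisfies the spectral bound and has average $\chi$ at most $2CK$. In this graph, choose $V_0$ among the vertices with $\chi\le4CK$. Since $1/t\le b/\tau$, after renaming $C$ we have
$$\sum_{s\le R}t^{2s}f_s\le CKt^{2R}\qquad(x\in V_0,\ \alpha\in[0,\bar\alpha]).\tag{4.2}$$

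b) *Sizes of the spheres.* Counting edge ends gives $n_1\ge k-2f_0$ and $n_{s+1}\ge bn_s-2f_s-f_{s-1}$ for $s\ge1$. By (4.2) and $bt^2\le1/4$, for $s\le R$,
$$0\le N_s-n_s\le C\sum_{i<s}b^{s-i}f_i\le CKt^{2(R-s)}\le C\,4^{s-R}b^s.\tag{4.3}$$

c) *Approximation of $Ge_x$.* Put $v_y=(-t)^{\operatorname{dist}(x,y)}$ and
$$g=\frac{1+bt^2}{(1+\alpha)(1-t^2)}\in[1/\sigma,\,2].$$
We have $G^{-1}=\frac{1+\alpha}{1+bt^2}\big((1+bt^2)I+tW\big)$. Substitution shows that $G^{-1}v-g^{-1}e_x$ vanishes at every vertex all of whose edges belong to the search tree. At any other vertex, at distance $s$, its modulus is at most $Ct^s$.

Use (4.2) for $s\le R$, and bound the number of remaining vertices by $K$. The squared norm of this residual is then at most $CKt^{2R}$. Thus
$$\|Ge_x-gv\|_2\le Ct^R\sqrt K.\tag{4.4}$$
Also $\|v\|_1\le\sum_{s\le R}N_st^s+Kt^R\le CKt^R$, because $tb\ge\tau>1$. This proves the first assertion of (i).

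d) *The truncated sum.* Let $r=R-h$, where $h$ is a large even constant. The constants $C$ below do not depend on $h$. By (4.3), $n_r\ge0.9N_r$. By (4.4), at most $CKt^{2h}\le C4^{-h}b^r$ entries of $Ge_x-gv$ have modulus above $gt^r/2$. So at least $N_r/2$ entries of $Ge_x$ have modulus at least $gt^r/2$. This gives the second assertion of (i) for small $c_1$.

Set $\gamma_1=0.85N_r/K$ and $\gamma_2=0.9N_r/K$, which do not depend on $R$. Since $\sum_{s<r}N_s\le N_r/(b-1)\le0.1N_r$, the $p$ largest entries of $v^{[F]}$ consist of all those at distance less than $r$ and at least $0.75FN_r$ at distance $r$. As $r$ is even,
$$\sum_{s<r}N_s(-t)^s=\frac kb\cdot\frac{1-(tb)^r}{1+tb}-\frac1b\ge-\frac12N_rt^r-1 .$$
By (4.3), for large $h$ and $R$ the sum of these $p$ entries is at least
$$F\Big(\tfrac14N_rt^r-1-C4^{-h}(tb)^r\Big)\ge\tfrac15F(tb)^r .$$
On the other hand, (4.4) and (4.1) give
$$\|w-gv^{[F]}\|_{(p)}\le c_1FKt^R+Ct^R\sqrt{pFK}\le c_1FKt^R+C2^{-h}F(tb)^r .$$
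Fix $h$ so that, in addition, $7C2^{-h}\le1/(10\sigma)$. By Proposition 3.3, the sum in (ii) is at least $F(tb)^r/(10\sigma)-7c_1FKt^R$. Since $(tb)^r\ge Kt^R/(2b^h)$, the choice $c_1=1/(160\sigma b^h)$ completes the proof. □

### 4.2 Rows that absorb the fill-in

Proposition 4.1(ii) concerns only a small fraction of the entries. To reach almost complete fill-in, we add many rows whose entries are larger and use up the remaining positions.

**Proposition 4.2.** *Let $\theta>0$, and let the integer $M$ be large enough in terms of $\theta$. For each graph above there is a matrix $H\in\mathbb R^{MK\times K}$ such that, for all $x\in V_0$ and $\alpha\in[0,\bar\alpha]$, all but $\theta MK$ entries of $HGe_x$ have modulus at least $t^R$. The entries of $H$, and its numbers of nonzero entries per row and column, are bounded independently of $R$.*

**Proof.** Choose $\ell$ with $(4/k)^\ell\le c_1\theta/2$. Let $\pi_1,\dots,\pi_\nu$, with $\nu=k^\ell$, be the permutations of $V$ given by all products of $\ell$ matchings. For $M\ge2\nu/\theta$, define
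$$(H_0f)_{(y,j)}=\sum_{i=1}^\nu j^{\,i-1}f_{\pi_i(y)},\qquad y\in V,\quad1\le j\le M .$$
Take $f=Ge_x$. Let $S$ be the set of positions where $|f_y|\ge c_1t^R$, and let $S'$ be the set of $y$ for which no $\pi_i(y)$ lies in $S$. Then
$$0=\mathbf 1_{S'}^TW^\ell\mathbf 1_S\ge k^\ell\frac{|S||S'|}K-(2\sqrt k)^\ell\sqrt{|S||S'|} .$$
Since $|S|\ge c_1K$, we get $|S'|\le\theta K/2$.

For $y\notin S'$, the entries $(H_0f)_{(y,j)}$ are the values at $j$ of a polynomial of degree less than $\nu$ with a coefficient of modulus at least $c_1t^R$. The finitely many Vandermonde matrices on $\nu$ nodes from $\{1,\dots,M\}$ are invertible. Hence there is a constant $c_2>0$ such that fewer than $\nu$ of these values have modulus below $c_2t^R$. There are at most $M|S'|+\nu K\le\theta MK$ exceptions in all. Take $H=H_0/c_2$. □

### 4.3 Construction of the obstructions

Choose a finite set $\mathcal L\subset(1,\infty)$ such that the intervals $[\lambda^6,\lambda^7]$, $\lambda\in\mathcal L$, cover $[\tau,b]$. The compact sets
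$$\mathcal I_\lambda=\{\alpha\in[0,\bar\alpha]:\lambda^6\le t(\alpha)b\le\lambda^7\}$$
then cover $[0,\bar\alpha]$. Put $\theta=(\gamma_2-\gamma_1)\delta/32$ and $\Lambda=4C_1/\gamma_2$. Take $M\ge2|\mathcal L|/\delta$ as in Proposition 4.2.

Given a large integer $n$, let $R$ be the largest even integer for which $K=2b^R$ satisfies $(2M+1)K\le2\theta n$. Then $n/K$ is bounded and $K\le\delta n/48$. Choose an integer $F$ with $\delta n/8\le2FK\le\delta n/4$.

For each $\lambda\in\mathcal L$ and each integer $1\le J\le n/(2MK)$, we define a matrix $\mathscr A(J,\lambda)$. Its indexes are ordered as follows:

1. a *leading part*, consisting of two copies $V_1,V_2$ of $V$ followed by a copy $X$ of $V_0$;
2. a set of $n$ indexes, containing two disjoint subsets $Z_1,Z_2$ of size $JMK$;
3. two sets $T_1,T_2$ of size $FK$.

Write $Z=Z_1\cup Z_2$, $T=T_1\cup T_2$ and $\xi=\lambda^{-R}$. The matrix is symmetric with unit diagonal. For $i=1,2$,
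$$\mathscr A_{V_iV_i}=I+\varepsilon W,\qquad\mathscr A_{XV_i}=\xi^4I_{V_0V},\qquad\mathscr A_{Z_iV_i}=\xi\Lambda H^{[J]},\qquad\mathscr A_{T_iV_i}=\xi I^{[F]},\tag{4.5}$$
where $I_{V_0V}$ consists of the rows of the identity indexed by $V_0$. The other off-diagonal entries are zero, apart from those given by symmetry. The last three blocks in (4.5) have norm $o(1)$ as $n\to\infty$, so the matrix is positive definite for large $n$.

**Proposition 4.3.** *For all large $n$ and every integer $\eta\in[\delta n,n]$, there is $J$ such that $(X,T)$ is an obstruction for $(\eta,\alpha)$ in $\mathscr A(J,\lambda)$ whenever $\lambda\in\mathcal L$ and $\alpha\in\mathcal I_\lambda$.*

**Proof.** Take the largest $J$ with $2JMK\le\eta-\gamma_1|T|-K$. Then
$$\gamma_1|T|+K\le\eta-|Z|\le\gamma_1|T|+2\theta n ,\tag{4.6}$$
and $\delta n/2\le|Z|\le n$. Also $|T|\le\eta$. For $\alpha\in\mathcal I_\lambda$,
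$$2\xi^{-6}\le Kt^R\le2\xi^{-7}.\tag{4.7}$$

a) *Columns of $V_1$ and $V_2$.* A column of $V_i$ can be nonzero only in $V_i\cup X\cup Z_i\cup T_i$. This set has at most $2K+(|Z|+|T|)/2\le|Z|\le\eta$ elements. These columns are therefore eliminated exactly, with positive pivots. The resulting Schur complement $S$ satisfies, for $x\in X$,
$$S_{XX}=(1+\alpha)I-\Psi,\qquad S_{Tx}=-\xi^5(Ge_x)^{[2F]},\qquad S_{Zx}=-\xi^5\Lambda(HGe_x)^{[2J]},$$
where $\Psi=2\xi^8G_{V_0V_0}$.

b) *Interaction among the columns of $X$.* Let $\|\cdot\|_*$ be the largest absolute row or column sum. By Proposition 4.1(i) and (4.7), $\|\Psi\|_*\le\psi:=4C_1\xi$. We may assume $\psi\le1/8$.

Let $U^{(j)}$ be $U_{XX}$ with the columns after $j$ set to zero. By induction on $j\in X$, we have $d_j\ge1/2$ and $\|U^{(j)}\|_*\le2\psi$. Indeed, (3.1) gives $d_j\ge1-\psi-8\psi^2$ and the entrywise bound
$$|U^{(j)}|\le|\Psi|+2\,|U^{(j-1)}|\,|U^{(j-1)}|^T,$$
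whose right-hand side has norm at most $\psi+8\psi^2\le2\psi$.

With $Y=Z\cup T$, it follows from (3.1) that
$$\|w_{Yx}-S_{Yx}\|_1\le4\psi\max_{l\in X,\ l<x}\|w_{Yl}\|_1 .$$
A second induction gives $\|w_{Yx}\|_1\le2\max_{l\in X}\|S_{Yl}\|_1=O(\xi^5Kt^R)$. Thus $\hat w=-\xi^{-5}w_{Yx}$ satisfies
$$\|\hat w_T-(Ge_x)^{[2F]}\|_1+\|\hat w_Z-\Lambda(HGe_x)^{[2J]}\|_1=o(Kt^R),\tag{4.8}$$
uniformly in $x$, $\alpha$, $\eta$ and the choices among ties.

c) *Number of entries kept in $T$.* Column $x\in X$ has $m_x=0$, so it keeps $\eta$ positions. It vanishes outside $X\cup Y$, and $\eta\le|Y|$ by (4.6), so we may assume that the kept positions lie in $X\cup Y$. Let $p$ of them lie in $T$. By (4.6), $p\ge\eta-|Z|-|X|\ge\gamma_1|T|$.

Suppose that $p>\gamma_2|T|$. Since $\|\hat w_T\|_1\le2C_1|T|t^R$, some kept entry of $\hat w_T$ has modulus less than $2C_1t^R/\gamma_2=\Lambda t^R/2$. By Proposition 4.2 and (4.8), all but $\theta|Z|+o(K)\le2\theta n$ entries of $\hat w_Z$ have larger modulus, so they are kept too. Then (4.6) gives
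$$p\le\eta-|Z|+2\theta n\le\gamma_1|T|+4\theta n\le\gamma_2|T|,$$
a contradiction. Hence $\gamma_1|T|\le p\le\gamma_2|T|$.

d) *Norm of the kept block.* The $p$ kept entries are entries of $\hat w_T$ of largest modulus. Proposition 4.1(ii), applied with $2F$ copies, shows that every column of $U_{TX}$ has sum at most $-c_1\xi^5|T|t^R$. Since $|T||X|\ge K^2$,
$$\|U_{TX}\|_2\ge\frac{|e^TU_{TX}e|}{\sqrt{|T||X|}}\ge c_1\xi^5Kt^R\ge\frac{2c_1}{\xi}.$$
This exceeds $1+\bar\alpha$ for large $n$. □

### 4.4 One matrix for all the parameters

**Theorem 4.1.** *Let $\sigma>1$, $0\le\bar\alpha<\sigma-1$ and $0<\delta<1$. There are $\Delta$ and $m_0$ such that, for every $m\ge m_0$, some scaled matrix $\mathscr A$ of order $m$ has the following properties:*

1. *each row has at most $\Delta$ nonzero entries, and $\sigma(\mathscr A)\le\sigma$;*
2. *all eigenvalues lie in $[1-\delta,\,1+\sigma]$;*
3. *$\mathrm{CCF}(\eta,\alpha)$ fails for every integer $0\le\eta\le(1-\delta)m$ and every $\alpha\in[0,\bar\alpha]$.*

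**Proof.** As $\delta$ is arbitrary, it suffices to take $\delta<1/8$ and to prove property 3 for $\eta\le(1-8\delta)m$.

a) *The range $\delta n\le\eta\le n$.* Form a matrix $\mathscr A_n$ from all the matrices $\mathscr A(J,\lambda)$ by listing their leading parts one after another and identifying their last $n+|T|$ indexes. The common trailing block is the identity, and there are no entries between different leading parts. The order of $\mathscr A_n$ is at most
$$|\mathcal L|\,\frac n{2MK}\,\frac{5K}2+n+\frac{\delta n}4\le(1+2\delta)n .$$

The number of pairs $(J,\lambda)$ is bounded, and so are $F$ and $J$. Each row therefore has boundedly many nonzero entries. Outside the blocks $I+\varepsilon W$, all off-diagonal entries are $o(1)$. For large $n$ we obtain
$$\sigma(\mathscr A_n)\le\rho+o(1)<\sigma,\qquad\lambda_{\min}(\mathscr A_n)\ge1-2\rho/\sqrt k-o(1)>1-\delta .\tag{4.9}$$
The same bounds hold for each $\mathscr A(J,\lambda)$.

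No fill-in occurs between different leading parts, because all shared indexes come later. In a run without faults, the columns of each leading part are therefore computed as in $\mathscr A(J,\lambda)$. Proposition 4.3 then contradicts (3.2). So there is $n_*$ such that, for $n\ge n_*$, all these conclusions hold and the algorithm fails on $\mathscr A_n$ for all $\eta\in[\delta n,n]$ and $\alpha\in[0,\bar\alpha]$.

b) *The range $0\le\eta<n_*$.* Apply Proposition 4.3 with both $n$ and the fill-in parameter equal to $n_*$. For each $\eta<n_*$ and $\lambda\in\mathcal L$, Proposition 3.2(ii) gives a nearby matrix on which $\mathrm{CCF}(\eta,\alpha)$ fails for all $\alpha\in\mathcal I_\lambda$. Take it close enough to preserve the strict bounds in (4.9). Let $\mathscr A_*$ be the direct sum of these finitely many matrices. It does not depend on $m$.

c) *The whole range.* Put $n_1=\lfloor(1-8\delta)m\rfloor$ and $n_{i+1}=\lfloor\delta n_i\rfloor$. The matrix $\mathscr A_{n_i}$ covers all integers $\eta\in(n_{i+1},n_i]$. Take the direct sum of $\mathscr A_*$ and all $\mathscr A_{n_i}$ with $n_i\ge n_*$. Its order is at most
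$$\frac{1+2\delta}{1-\delta}(1-8\delta)m+O(1)\le(1-4\delta)m+O(1)\le m$$
for large $m$. Add an identity block to reach order $m$. The upper bound in property 2 follows from $\sigma(\mathscr A)\le\sigma$. □

On this matrix, any restart rule with $0\le\eta\le(1-\delta)m$ can succeed only with a shift greater than $\bar\alpha$. This includes a rule that finds the smallest successful shift exactly. Taking $\bar\alpha=0$, $\sigma$ near $1$ and $\delta$ small also shows that the unshifted CCF can need almost complete fill-in under any bound greater than $2$ on the condition number.

## 5 EXPLICIT EXAMPLES FROM LINEAR PROGRAMMING

Theorem 4.1 does not assert that $\mathscr A$ comes from a sparse constraint matrix. The following examples do.

**Theorem 5.1.** *Let $q=2^h$ with $h\ge1$, let $0<\varepsilon<1/2$, and suppose that $\bar\alpha\ge0$ satisfies*
$$1+\bar\alpha<\varepsilon\,(q^{1/2}+q^{-1/2}).\tag{5.1}$$
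*For every sufficiently large $\eta$ there is a scaled matrix $\mathscr B$ of order $O(\eta\log\eta)$ such that:*

1. *each row has at most $2q$ nonzero off-diagonal entries, and $\|\mathscr B-I\|_2\le2\varepsilon$;*
2. *$\mathrm{CCF}(\eta,\alpha)$ fails for every $\alpha\in[0,\bar\alpha]$;*
3. *$\mathscr B$ is the scaled normal matrix along the whole central path of a problem (2.1) whose constraint matrix has at most $q+1$ nonzero entries per column and $2q+4$ per row.*

**Proof.** a) *The matrix.* Define $t\in(0,1)$ by $t+1/t=(1+\bar\alpha)/\varepsilon$. By (5.1), $t\sqrt q>1$. We can thus choose $\varphi\in(0,\pi/4)$ with
$$t\,(2\sin2\varphi)^{h/2}>1.\tag{5.2}$$
Let $r$ be the least even integer with $N:=q^r\ge2\eta$, and put $n=hr$. Then $N/(2q^2)<\eta\le N/2$.

For $1\le j\le r$, let $Q_j$ be the tensor product of $n$ matrices of order $2$, equal to
$$Q=\begin{pmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{pmatrix}$$
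in positions $(j-1)h+1,\dots,jh$ and to the identity elsewhere. The matrix $\mathscr B$ has layers $0,\dots,r$, each of size $N$. Its diagonal blocks are $I$, its block $(j,j-1)$ is $\varepsilon Q_j$, and its block $(j-1,j)$ is $\varepsilon Q_j^T$. The other blocks vanish. Order the layers so that the last three are $r/2$, $0$ and $r$.

Put $P_j=Q_j\cdots Q_1$ and $P_0=I$. Conjugation by the orthogonal matrix $\operatorname{diag}(P_j)$ reduces $\mathscr B$ to $N$ copies of $\operatorname{tridiag}(\varepsilon,1,\varepsilon)$. Since each $Q_j$ has $q$ nonzero entries per row and column, property 1 follows.

b) *Elimination of the inner layers.* By the same conjugation, after whole layers are eliminated, each remaining block $(j,l)$ is a multiple of $P_jP_l^T$. In particular, the diagonal blocks are multiples of $I$.

When an inner layer is eliminated, it is coupled to two remaining layers, each at distance at most $r/2$. Its columns have at most $2\sqrt N\le\eta$ nonzero off-diagonal entries, so nothing is dropped.

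Let $X$ be layer $0$. Its pivots are positive and its columns do not update one another. Its coupling to layer $r$ is $\pm\beta Q^{\otimes n}$, where
$$\beta=\frac{\varepsilon^r}{\det\operatorname{tridiag}_{r-1}(\varepsilon,1+\alpha,\varepsilon)}\ge\varepsilon\,\frac{t^{-1}-t}{t^{-r}-t^r}\ge\varepsilon(t^{-1}-t)\,t^r .$$

c) *Truncation.* Index the rows and columns of $Q^{\otimes n}$ by $\{0,1\}^n$. Let $\mathrm i=\sqrt{-1}$ and $z_x=\mathrm i^{\,x_1+\dots+x_n}$. If $x$ and $y$ are at Hamming distance $j$, then
$$\bar z_y\,(Q^{\otimes n})_{yx}\,z_x=(-\mathrm i)^j\cos^{n-j}\varphi\,\sin^j\varphi .$$
The modulus decreases strictly with $j$, and each column of $X$ keeps $\eta$ entries. Hence there is an integer $p$, common to all columns, such that the entries with $j<p$ are kept and those with $j>p$ are dropped. Chebyshev's inequality for the binomial distribution gives $p=n/2+O(\sqrt n)$.

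Let $\tilde Q$ be the truncated matrix and put $\omega_j=\binom nj\cos^{n-j}\varphi\,\sin^j\varphi$. For each $y$ there is a real number $s_y$, depending on the ties, such that
$$\bar z_y(\tilde Qz)_y=(\cos\varphi-\mathrm i\sin\varphi)^n-s_y(-\mathrm i)^p-\sum_{j>p}\omega_j(-\mathrm i)^j .$$
Multiply by $\mathrm i^{\,p+1}$ and take real parts. The term with $s_y$ disappears, and
$$|(\tilde Qz)_y|\ge(\omega_{p+1}-\omega_{p+3}+\omega_{p+5}-\cdots)-1 .$$
For $j>p$ we have $\omega_{j+1}/\omega_j\le\tan\varphi+o(1)$, which is bounded away from $1$. The alternating sum is therefore at least $c\,\omega_{p+1}$, with $c>0$ constant. By Stirling's formula, $\omega_{p+1}=(2\sin2\varphi)^{n/2}\exp(O(\sqrt n))$.

Let $T$ consist of the last $\eta$ indexes. By (5.2),
$$\|U_{TX}\|_2\ge\beta\sqrt{\eta/N}\,(c\,\omega_{p+1}-1)\longrightarrow\infty,$$
uniformly in $\alpha$. Proposition 3.2(i) gives property 2.

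d) *The linear program.* Let $E_j$ consist of the columns of the identity that belong to layer $j$. Then
$$\mathscr B=\varepsilon\sum_{j=1}^r(E_{j-1}+E_jQ_j)(E_{j-1}+E_jQ_j)^T+D_0,$$
where $D_0$ is diagonal with entries $1-\varepsilon$ or $1-2\varepsilon$. Thus $\mathscr B=BB^T$, where $B$ has at most $q+1$ nonzero entries per column and $q+2$ per row.

In (2.1), take $A=[B,\,-B]$, $b_0=0$ and $c_0=e$. The minimizer of the barrier function on the open cube has all coordinates equal, so it satisfies $Ax=0$ and is the central point. Hence $\Theta$ is a multiple of $I$, and $A\Theta A^T$ is a multiple of $\mathscr B$. □

Three cases illustrate the theorem.

(i) Take $q=2$, $\varepsilon=12/25$ and $\bar\alpha=0$. There are at most four off-diagonal entries per row and the condition number is at most $49$. No sufficiently large $\eta$ prevents faults on this class.

(ii) Take $q=2^{11}$, $\varepsilon=1/4$ and $\bar\alpha=10$. The condition number is at most $3$. All fifteen shifts of the doubling rule in [6, (3.6)] fail, since the largest is $8.192$.

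(iii) Suppose that each row has at most $\Delta$ nonzero off-diagonal entries. If $\|\mathscr A-I\|_2<1/\sqrt\Delta$, the Cauchy–Schwarz inequality gives $\sigma(\mathscr A)<1$, and no shift is needed. If $\Delta\ge16$ is a power of two, the choice $q=\Delta/2$, $\varepsilon=q^{-1/2}$, $\bar\alpha=0$ gives faults for every large $\eta$ with $\|\mathscr A-I\|_2\le\sqrt{8/\Delta}$. For these $\Delta$ and $\eta$, the safe distance from the identity is thus determined within a factor $\sqrt8$.

## 6 CONCLUSIONS

The shift $\sigma-1$ given by diagonal dominance is the exact worst-case threshold of the CCF. This remains true for well-conditioned matrices, with boundedly many entries per row, when $\eta$ ranges from zero to any fixed fraction of the order less than one. The bound on the entries per row depends on how closely these two limits are approached.

These results do not contradict the improvements measured in [6]. They show that a better guarantee needs further hypotheses on the matrix or a change in the factorization itself. The proofs do not cover negative $\eta$, reordering of the matrix, or modified factorizations such as those of [1, 14]. We leave open whether the threshold $\sigma-1$ persists under the best elimination order.

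**RESUMO.** Para matrizes com diagonal unitária e somas absolutas fora da diagonal limitadas por $\sigma>1$ em cada linha, provamos que $\sigma-1$ é o limiar exato, no pior caso, do incremento diagonal da Fatoração Controlada de Cholesky. Isso vale para matrizes esparsas e bem condicionadas de ordem grande, mesmo com preenchimento quase completo. Os resultados supõem aritmética exata e ordem de eliminação prescrita.

**Palavras-chave:** Método de Pontos Interiores, Fatoração Controlada de Cholesky, incremento diagonal.
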